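# Improving a Cut by Optimality Tests on Nearby Graphs: The Threshold is 1/4 under the Unique Games Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hohmann and Kern showed that a suboptimal cut $C$ of a graph with weights $w$ can be improved in polynomial time by testing optimality in modified graphs. We determine how large the modifications must be, measured by the $\ell_1$-distance between the weight vectors, signed according to the cut. For every fixed $\epsilon>0$:

1) Modifications of size $(\frac14+\epsilon)w(C)$ suffice.
2) If the Unique Games Conjecture holds and P $\ne$ NP, modifications of size $(\frac14-\epsilon)w(C)$ do not suffice. This is true even for simple unweighted inputs, and even if the test graphs may contain new vertices and edges.

Under the same assumptions, $\frac14 w(C)$ is also the threshold for the additive error with which the inverse Max-Cut Problem can be solved in polynomial time.

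**Key words:** Max-cut, optimality test, inverse optimization, semidefinite programming, unique games.

## 1 Introduction

An *instance* $I=(G,w,C)$ consists of a graph $G=(V,E)$, nonnegative rational edge weights $w$, and a cut $C=\delta(U)$. Here $\delta(U)$ is the set of edges with exactly one end in $U\subseteq V$. We write $D=E\setminus C$ and call $I$ *optimal* if $C$ has maximum weight. Graphs need not be connected, and algorithms are deterministic.

Hohmann and Kern [7] showed how to find a better cut, when there is one, with an oracle that recognizes optimal instances. Their procedure scales down the weights on $D$, deletes edges and raises weights on $C$, so the instances it tests may look very different from the input. We ask how close to the input the tests of any such procedure can stay.

The *signed weight* $s=s_I$ of a pair of vertices is $w(e)$ for $e\in D$, is $-w(e)$ for $e\in C$, and is $0$ for a non-edge. Every cut has the form $C\triangle\delta(S)$, and

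$$w(C\triangle\delta(S))-w(C)=s(\delta(S)).$$

So $I$ is optimal if and only if $s(\delta(S))\le 0$ for all $S$. For two instances, possibly on different vertex sets, let

$$\|I-I'\|=\sum_e |s_I(e)-s_{I'}(e)|,$$

where the sum is over all pairs of vertices and missing vertices count as isolated. If only the weights differ, this is $\|w-w'\|_1$. An oracle algorithm has *radius* $r$ if, on every input $I$, each instance $I'$ it tests satisfies $\|I-I'\|\le r\cdot w(C)$.

Let $\operatorname{dist}(I)$ be the infimum of $\|I-I'\|$ over all optimal instances $I'$. Let $\operatorname{inv}(I)$ be the minimum over optimal instances of the form $(G,w',C)$. Computing $\operatorname{inv}(I)$ is the *inverse Max-Cut Problem*. Clearly $\operatorname{dist}(I)\le\operatorname{inv}(I)$.

In section 2 we find a better cut in polynomial time with any fixed radius above $1/4$. Section 3 contains the main result: assuming the Unique Games Conjecture and P $\ne$ NP, no radius below $1/4$ will do. The known optimal inapproximability of Max-Cut excludes only radii below $0.138\ldots$ (see Remark 2). Section 4 extends the lower bound to unweighted graphs, and section 5 discusses earlier work.

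One observation will be used throughout. For a map $\varphi$ from the vertices to $\mathbb R$,

$$\sum_{uv}s(uv)\,|\varphi(u)-\varphi(v)|=\int_{-\infty}^{\infty}s\big(\delta(\{v:\varphi(v)>\theta\})\big)\,d\theta. \tag{1}$$

An $\ell_1$-distance is a sum of one-dimensional distances, and a Euclidean distance is a constant times the average of its one-dimensional projections. Hence

$$\sum_e s_{I'}(e)\,p(e)\le 0\quad\text{if $I'$ is optimal and $p$ is an $\ell_1$- or Euclidean distance.} \tag{2}$$

## 2 Finding a Better Cut with Nearby Tests

Fix a rational $\epsilon\in(0,1)$, and let the input $I$ have positive integer weights. If a non-cut edge joins two components of $(V,C)$, then moving one of these components improves $C$. So we assume that $(V,C)$ and $G$ have the same components, and that $E\neq\emptyset$. We multiply all weights by $\lceil 8|E|/\epsilon\rceil$ (this is undone in calls to the oracle), so that

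$$2|E|\le \epsilon\, w(C)/4. \tag{3}$$

Call $t\in\mathbb R^E$ *admissible* if $t\ge0$ and $t_e\le w(e)$ for $e\in D$. Let $I_t$ arise from $I$ by adding $t_e$ to the weight of each cut edge and subtracting $t_e$ from the weight of each non-cut edge. It has signed weights $s-t$, and $\|I-I_t\|=t(E)$.

Let $L_e$ be the Laplacian matrix of the single edge $e$, and consider the semidefinite program

$$\text{(P)}\qquad \min\Big\{t(E):\ t\text{ admissible},\ \sum_e (t_e-s(e))L_e\succeq 0\Big\}.$$

If $t$ is feasible, then $I_t$ is optimal, as one sees by evaluating the quadratic form at $0/1$-vectors. The dual program assigns a vector $z_v$ to every vertex. With $d_{uv}=\|z_u-z_v\|_2^2$, it reads

$$\text{(P*)}\qquad \max\Big\{\sum_{e\in D}w(e)\min(d_e,1)-\sum_{e\in C}w(e)d_e:\ d_e\le1\text{ for all }e\in C\Big\}.$$

Indeed, the Lagrangian is $\sum_e s(e)d_e+\sum_e t_e(1-d_e)$, and minimizing it over admissible $t$ gives (P\*).

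Restrict all matrices to the subspace orthogonal to the indicator vectors of the components. Then (P) is strictly feasible: take $t_e=w(e)/2$ on $D$ and $t_e=|V|w(E)$ on $C$. The feasible Gram matrices of (P\*) form a bounded set with a small multiple of the identity in its interior. Thus both programs have the same value $B$. In polynomial time we can compute rational feasible solutions $t$ and $z$ whose values are within $\epsilon w(C)/4$ of $B$ (cf. [5]).

For a feasible $z$ of value $\operatorname{val}(z)$, put $p_e=\sqrt{d_e}$ and $\bar p_e=\min(p_e,1)$. On $D$ we have $\bar p_e\ge\min(d_e,1)$, and on $C$ we have $\bar p_e=p_e\le d_e+\frac14$. Therefore

$$\sum_e s(e)p_e\ \ge\ \sum_e s(e)\bar p_e\ \ge\ \operatorname{val}(z)-\tfrac14w(C). \tag{4}$$

**Claim 1:** $B-\frac14w(C)\le\operatorname{inv}(I)\le B$.

*Proof:* The second inequality holds because feasible vectors $t$ give optimal instances. For the first, let $z$ be optimal for (P\*), and let $I'=(G,w',C)$ be an optimal instance with signed weights $s'$. By (2), $\sum s'(e)\bar p_e\le\sum s'(e)p_e\le0$. Hence

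$$\|I-I'\|\ge\sum_e (s(e)-s'(e))\bar p_e\ge\sum_e s(e)\bar p_e,$$

and (4) applies. □

**Claim 2:** If the computed $t$ has $t(E)>(\frac14+\frac34\epsilon)w(C)$, then a better cut can be found in polynomial time without the oracle.

*Proof:* The computed $z$ has value greater than $(\frac14+\frac\epsilon4)w(C)$. Since $p_e\le1$ on $C$, inequality (4) gives

$$\sum_{e\in D}w(e)p_e>\Big(1+\frac\epsilon4\Big)\sum_{e\in C}w(e)p_e. \tag{5}$$

We project the vectors $z_v\in\mathbb Q^V$ onto a line. Let each coordinate of a random vector $b\in\mathbb Z^V$ be a sum of $K$ uniform signs, where the $K|V|$ signs are $K$-wise independent. For constant $K$ there is an explicit sample space of polynomial size [1].

For a unit vector $y$, the first $K$ moments of $\langle b,y\rangle/\sqrt K$ are those of a sum of independent signs with variance $1$ and coefficients of absolute value at most $K^{-1/2}$. As $K\to\infty$, each fixed moment therefore tends to the standard normal one, uniformly in $y$ and in the dimension. By the method of moments and the bound on the variance, the first absolute moment tends to $\sqrt{2/\pi}$, again uniformly. So for some $K=K(\epsilon)$,

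$$\mathbb E|\langle b,y\rangle|=(1\pm\epsilon/10)\sqrt{2K/\pi}\,\|y\|_2\quad\text{for all }y.$$

Since $(1+\epsilon/10)/(1-\epsilon/10)\le1+\epsilon/4$, inequality (5) shows that for some $b$ in the sample space the map $\varphi(v)=\langle b,z_v\rangle$ makes (1) positive. One of its level sets improves $C$, and we can try them all. □

It remains to treat the case $t(E)\le(\frac14+\frac34\epsilon)w(C)$. We first test $I$ itself and stop if it is optimal. Otherwise we round $t$ up to an integer vector $t^*$. This vector is admissible, and $I_{t^*}$ is optimal, because lowering signed weights preserves optimality.

Consider the chain from $0$ to $t^*$ that raises the coordinates one after another in unit steps. By bisection we find a vector $t'$ on this chain such that $I_{t'}$ is not optimal, but the next instance is. By integrality,

$$\max_S\,(s-t')(\delta(S))=1.$$

We now apply the cut edge procedure of [7, section 4] to a spanning forest $R$ of $(V,C)$. Here and below, $\chi$ denotes a unit coordinate vector.

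> PROCEDURE FOREST
>
> FOR every $e\in R$ DO: IF $I_{t'+\chi_e}$ is optimal, mark $e$. ELSE let $t':=t'+\chi_e$.
>
> Output $C\triangle\delta(S)$, where $S$ is chosen so that $\delta(S)\cap R$ is the set of marked edges.

**Claim 3:** The output is a better cut than $C$.

*Proof:* Consider the family of sets $S'$ with $(s-t')(\delta(S'))=1$. Raising $t'_e$ removes exactly the members with $e\in\delta(S')$, and we do this only if some member survives. If $e$ is marked instead, then all current members have $e\in\delta(S')$.

So the final family is nonempty, and each of its members $S'$ has $\delta(S')\cap R$ equal to the set of marked edges. Since $R$ is also a spanning forest of $G$, this forces $\delta(S')=\delta(S)$. Hence $s(\delta(S))\ge1$. □

All tested instances are within distance $t(E)+2|E|$ of $I$. By (3), we obtain the following.

**Proposition 2.1:** For every fixed $\epsilon>0$ there is a polynomial time oracle algorithm of radius $\frac14+\epsilon$ that improves any suboptimal cut. It changes only the weights of existing edges, and for positive integer weights it makes $|V|+O(\log(w(E)/\epsilon))$ calls. □

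**Corollary 2.2:** For every fixed $\epsilon>0$, given an instance with positive weights, one can compute in polynomial time, without an oracle, weights $w'$ for which $C$ is a maximum cut and

$$\|w-w'\|_1\le\operatorname{inv}(I)+(\tfrac14+\epsilon)w(C).$$

*Proof:* Non-cut edges between different components of $(V,C)$ must receive weight $0$ in every solution. Remove them, solve (P), and use Claim 1. □

## 3 A Lower Bound for the Radius

An algorithm of radius $r$ learns nothing from the oracle when $\operatorname{dist}(I)>r\cdot w(C)$, since every answer is "not optimal". We will construct instances with $\operatorname{dist}(I)$ close to $w(C)/4$ or larger, in which it is still hard to find a better cut.

A triangle with two cut edges shows what to aim for. It is an optimal instance, but (P\*) can give length $d_e=1$ to the non-cut edge and $d_e=1/4$ to the cut edges, by placing the third vertex at the midpoint. In our instances, a good labelling of a unique game will realize these lengths by a true $\ell_1$-distance. Sets $S$ that reveal no labels will nearly obey the same inequality as in the triangle.

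**Lemma 3.1:** Let $\varphi:V\to\mathbb R^n$ satisfy $\|\varphi(v)\|_1\le\frac12$ for all $v$. Then

$$\operatorname{dist}(I)\ge\sum_{uv}s_I(uv)\|\varphi(u)-\varphi(v)\|_1.$$

*Proof:* Let $I'$ be optimal. Put $\varphi=0$ on its vertices outside $V$, and let $p(uv)=\|\varphi(u)-\varphi(v)\|_1$. Then $0\le p\le1$ on all pairs. By (2),

$$\|I-I'\|\ge\sum_e(s_I(e)-s_{I'}(e))p(e)\ge\sum_e s_I(e)p(e).\qquad\square$$

### An inequality for two functions

Fix an integer $M>20$, and put $a=1/M$ and $\Omega=\{1,\dots,M\}$. Let $X$ be uniform in $(\Omega^2)^k$, so that each coordinate $X_i$ is a pair. Obtain $Y\in\Omega^k$ by choosing one of the two entries of each $X_i$, uniformly and independently.

If $\psi:\Omega\to\mathbb R$ has mean zero, then $\mathbb E[\psi(Y_i)\mid X_i]$ is the average of two independent copies of $\psi$, and so has half its variance. The maximal correlation between $X_i$ and $Y_i$ is therefore $\rho=1/\sqrt2$.

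For a function $f$ on either product space, $T_\beta f$ is the average of $f$ when each coordinate is kept with probability $\beta$ and resampled otherwise. The influence $\operatorname{Inf}_i(f)$ is the expected variance of $f$ in coordinate $i$. We write $f=\sum_{A\subseteq[k]}f_A$ for the orthogonal (Efron–Stein) decomposition, so that $T_\beta f=\sum\beta^{|A|}f_A$ and $\operatorname{Inf}_i(f)=\sum_{A\ni i}\|f_A\|_2^2$. Finally, let

$$\Gamma(\mu,\nu)=\Pr[Z_1\le\Phi^{-1}(\mu),\ Z_2\le\Phi^{-1}(\nu)],$$

where $Z_1,Z_2$ are standard normal with correlation $\rho$ and distribution function $\Phi$.

We use three published facts about functions $f:(\Omega^2)^k\to[0,1]$ and $g:\Omega^k\to[0,1]$. None of the constants depends on $k$.

(i) $\mathbb E f_A(X)g_{A'}(Y)=0$ for $A\ne A'$, and $|\mathbb Ef_A(X)g_A(Y)|\le\rho^{|A|}\|f_A\|_2\|g_A\|_2$. See [13, section 2].

(ii) For every $\kappa>0$ there is $\tau=\tau(M,\kappa)>0$ with the following property. If $\min(\operatorname{Inf}_i(f),\operatorname{Inf}_i(g))\le\tau$ for all $i$, then $\mathbb Ef(X)g(Y)\le\Gamma(\mathbb Ef,\mathbb Eg)+\kappa$. See [13, Theorem 1.14 and Proposition 1.15].

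(iii) There is $\theta=\theta(M)>0$ such that $\mathbb E[g\cdot T_{1/2}g]\le(\mathbb Eg)^{1+\theta}$ for every $0/1$-valued $g$. This is hypercontractivity, see [15, chapter 10].

Choose $h_0\in(0,1)$ with $1-2h_0^{\theta/2}\ge1/(1+a)$. Then choose a rational $\kappa>0$ with $8\kappa\le ah_0/7$, and a rational $\tau\in(0,1)$ as in (ii). All of these depend on $M$ only.

Call $i$ *influential* for $f$ if $\operatorname{Inf}_i(T_{1-\kappa}f)>\tau$. Since $j(1-\kappa)^{2j}\le1/\kappa$ for all $j$, the influences of $T_{1-\kappa}f$ sum to at most $1/\kappa$. So at most $1/(\kappa\tau)$ coordinates are influential.

**Lemma 3.2:** Let $f$ and $g$ be $0/1$-valued, let $\mu=\mathbb Ef$, and let $N=\Pr[f(X)\ne g(Y)]$.

1) If $f$ or $g$ has an influential coordinate, then $N\ge\tau/7$.
2) If no coordinate is influential for both, then $\mu(1-\mu)\le(1+a)N$.

*Proof:* Let $\nu=\mathbb Eg$ and $h=\mu+\nu$. Replacing $(f,g)$ by $(1-f,1-g)$ if necessary, we may assume $h\le1$. By (i),

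$$2\operatorname{Cov}(f(X),g(Y))\le2\rho\sqrt{\mu(1-\mu)\nu(1-\nu)}\le\rho\,\big(\mu(1-\nu)+\nu(1-\mu)\big).$$

Consequently

$$N\ge(1-\rho)(h-2\mu\nu)\ge(1-\rho)h/2\ge h/7. \tag{6}$$

A function with an influential coordinate has variance greater than $\tau$, and both variances are at most $h$. This proves 1).

For 2), suppose first that $h\le h_0$. Take two copies of $Y$ that are independent given $X$. In each coordinate they use the same entry with probability $1/2$, and independent entries otherwise. So the function $\mathbb E[g(Y)\mid X]$ has squared norm $\mathbb E[g\cdot T_{1/2}g]$. Cauchy–Schwarz and (iii) give $\mathbb Ef(X)g(Y)\le h^{1+\theta/2}$. Hence

$$N\ge h(1-2h^{\theta/2})\ge\frac h{1+a}\ge\frac{\mu(1-\mu)}{1+a}.$$

Now let $h>h_0$, so that $8\kappa\le aN$ by (6). By (i), applying $T_{1-\kappa}$ to both functions changes $\mathbb Ef(X)g(Y)$ by at most

$$\max_j\rho^j\big(1-(1-\kappa)^{2j}\big)\le2\kappa\max_j j\rho^j\le3\kappa.$$

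Applying (ii) to the smoothed functions yields

$$N\ge\mu+\nu-2\Gamma(\mu,\nu)-8\kappa. \tag{7}$$

Let $Z,Z'$ be independent standard normal variables, and consider the events

$$Z\le\Phi^{-1}(\mu),\qquad Z'\le\Phi^{-1}(\mu),\qquad (Z+Z')/\sqrt2\le\Phi^{-1}(\nu).$$

The symmetric difference of the first two has probability $2\mu(1-\mu)$. The symmetric difference of either one with the third has probability $\mu+\nu-2\Gamma(\mu,\nu)$. By the triangle inequality, the latter number is at least $\mu(1-\mu)$. So (7) gives $N\ge\mu(1-\mu)-aN$. □

### The instances

A *unique game* with label set $[k]$ has left vertices, right vertices and a list of constraints $c=(u,v,\pi)$. Here $u$ is a left vertex, $v$ is a right vertex, and $\pi$ is a permutation of $[k]$. A labelling $\ell$ satisfies $c$ if $\ell(v)=\pi(\ell(u))$. The *value* of the game is the largest fraction of constraints that one labelling satisfies.

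The Unique Games Conjecture [8] states that for every $\eta>0$ there is a $k$ for which it is NP-hard, under many-one reductions, to distinguish value at least $1-\eta$ from value at most $\eta$.

For a nonempty set $F$ of constraints we define an instance $I(F)$. Each left vertex $u$ occurring in $F$ gives vertices $(u,x)$ for $x\in(\Omega^2)^k$. Each right vertex $v$ occurring in $F$ gives vertices $(v,y)$ for $y\in\Omega^k$. Define $\pi y$ by $(\pi y)_{\pi(i)}=y_i$. Every constraint $(u,v,\pi)\in F$ contributes

- weight $\Pr[X=x,Y=y]$ to the edge between $(u,x)$ and $(v,\pi y)$, whenever this probability is positive;
- weight $\frac12(1-3a)\Pr[X=x]\Pr[X=x']$ to the edge between $(u,x)$ and $(u,x')$, for every ordered pair $x\ne x'$.

Contributions to the same edge are added. The edges of the first kind form the cut $C$ between left and right, and $w(C)=|F|$. For fixed $M$ and $k$ the construction takes polynomial time.

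**Claim 4:** If some labelling $\ell$ satisfies at least $(1-2a)|F|$ constraints of $F$, then $\operatorname{dist}(I(F))>(\frac14-5a)w(C)$.

*Proof:* Map the vertices to $\mathbb R^\Omega$ by

$$\varphi(u,x)=\tfrac14(\chi_j+\chi_{j'})\ \text{ if }x_{\ell(u)}=(j,j'),\qquad\varphi(v,y)=\tfrac14\chi_j\ \text{ if }y_{\ell(v)}=j.$$

All images have $\ell_1$-norm at most $1/2$. The cut edges of a satisfied constraint have length exactly $1/4$, and the other cut edges have length at most $3/4$. So the total weighted length of $C$ is at most $(\frac14+a)|F|$.

Two independent pairs from $\Omega^2$ have no common entry with probability at least $1-4a$, and then the corresponding non-cut edge has length $1$. So the total weighted length of $D$ is at least

$$\tfrac12(1-3a)(1-4a)|F|>(\tfrac12-4a)|F|.$$

Now apply Lemma 3.1. □

Call a vertex set $S$ of $I(F)$ *useful* if

$$w(\delta(S)\cap D)>(1-a)\,w(\delta(S)\cap C).$$

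Every set that improves $C$ is useful. The slack will be needed in section 4. Put $\sigma=a\kappa^2\tau^3/2$. For a set $W$ of game vertices, let $F_W$ consist of the constraints of $F$ with at least one end in $W$.

**Claim 5:** From a useful set one can compute in polynomial time a set $W$ of vertices occurring in $F$, with $F_W\ne\emptyset$, and a labelling of $W$ that satisfies at least $\sigma|F_W|$ constraints of $F$ having both ends in $W$.

*Proof:* For each game vertex $v$, left or right, let $f_v$ be the indicator function of $S$ on the vertices belonging to $v$. For $c=(u,v,\pi)$ put

$$g_c(y)=f_v(\pi y),\qquad\mu_c=\mathbb Ef_u,\qquad N_c=\Pr[f_u(X)\ne g_c(Y)].$$

Then

$$w(\delta(S)\cap C)=\sum_{c\in F}N_c,\qquad w(\delta(S)\cap D)=(1-3a)\sum_{c\in F}\mu_c(1-\mu_c).$$

Let $W$ be the set of vertices $v$ for which $f_v$ has an influential coordinate. Let $F_1\subseteq F_W$ consist of the constraints $c$ for which $f_u$ and $g_c$ have a common influential coordinate.

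We use $\mu_c(1-\mu_c)\le\frac14$ on $F_1$, and part 2) of Lemma 3.2 elsewhere. Since $S$ is useful and $(1-3a)(1+a)\le1-2a$, we get

$$(1-a)\sum_cN_c<(1-2a)\sum_cN_c+\tfrac14|F_1|.$$

In particular $F_1\ne\emptyset$. Part 1) of Lemma 3.2 now gives

$$|F_1|>4a\sum_cN_c\ge\tfrac47a\tau|F_W|.$$

Label each $v\in W$ independently with a uniformly chosen influential coordinate of $f_v$. A coordinate $i$ is influential for $g_c$ exactly when $\pi(i)$ is influential for $f_v$. So each constraint of $F_1$ is satisfied with probability at least $(\kappa\tau)^2$. The expected number of satisfied constraints is thus at least $\sigma|F_W|$, and the method of conditional expectations finds such a labelling. □

A better cut may reveal labels for only a tiny part of the game, so we have to repeat this step. Put $\eta=a\sigma$, which does not depend on $k$, and take $k$ from the conjecture. Let $F_0$ be the set of all $m$ constraints of a game.

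> PROCEDURE PEELING
>
> Let $F:=F_0$.
>
> WHILE $|F|>m/2$ and a useful set for $I(F)$ is supplied: compute $W$ and its labelling by Claim 5, and let $F:=F\setminus F_W$.

There are at most $m$ rounds.

**Claim 6:** If the game has value at least $1-\eta$, then $\operatorname{dist}(I(F))>(\frac14-5a)|F|$ for every $F\subseteq F_0$ with $|F|>m/2$. If it has value at most $\eta$, then $|F_0\setminus F|\le am$ throughout any run of PEELING.

*Proof:* In the first case the best labelling violates at most $\eta m\le2a|F|$ constraints of $F$, and Claim 4 applies.

For the second case, note that a labelled vertex occurs in none of the remaining constraints. So the sets $W$ of different rounds are disjoint. Their labellings combine into one that satisfies at least $\sigma|F_0\setminus F|$ constraints. This number is at most $\eta m=a\sigma m$. □

Call an instance *$r$-far* if $\operatorname{dist}(I)>r\cdot w(C)$.

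**Proposition 3.3:** Assume the Unique Games Conjecture, and fix $0\le r<\frac14$ and $\epsilon>0$.

1) Unless P = NP, no polynomial time algorithm finds a better cut in every $r$-far instance.
2) It is NP-hard to distinguish $r$-far instances from instances with $\operatorname{inv}(I)\le\epsilon\,w(C)$.
3) Unless NP = coNP, no polynomial time algorithm distinguishes $r$-far instances from optimal ones.

*Proof:* Choose $M$ so large that $\frac14-5a\ge r$ and $a\le\epsilon$.

1) Use the supposed algorithm to supply the sets in PEELING. Stop if it does not return a better cut within its time bound. By Claim 6, the run reaches $|F|\le m/2$ if the value is at least $1-\eta$, and does not if the value is at most $\eta$. This solves an NP-hard problem.

2) Map the game to $I(F_0)$. If the value is at least $1-\eta$, this instance is $r$-far. If the value is at most $\eta$, consider a run of PEELING in which an improving set is supplied as long as one exists. By Claim 6 it ends with an optimal instance $I(F)$ and $|F_0\setminus F|\le am$.

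Remove from $I(F_0)$ the non-cut weight contributed by $F_0\setminus F$, which is at most $am/2$. The resulting signed weights are at most those of $I(F)$, so the resulting instance is optimal. Hence $\operatorname{inv}(I(F_0))\le\epsilon m$.

3) Suppose such an algorithm exists. If the value is at most $\eta$, the proof of 2) gives a set $F$ with $|F|>m/2$ for which the algorithm answers "optimal" on $I(F)$. If the value is at least $1-\eta$, there is no such set, by Claim 6. So $F$ is a polynomially checkable certificate for the negative instances of an NP-hard problem. □

Part 2) shows that the constant $1/4$ in Corollary 2.2 cannot be lowered, under the conjecture and P $\ne$ NP. Part 1) answers the question of the introduction.

**Theorem 3.4:** Assume the Unique Games Conjecture and P $\ne$ NP. Then no polynomial time oracle algorithm of fixed radius $r<\frac14$ improves every suboptimal cut.

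*Proof:* Run such an algorithm and answer "not optimal" to every call. On an $r$-far input all these answers are correct, so a better cut is found in polynomial time without an oracle. This contradicts Proposition 3.3. □

## 4 Unweighted Graphs

Weights are removed in [7] by replacing edges with paths. This would increase $w(C)$ by a constant factor and spoil our bound. We replace each vertex by a large set of copies instead.

Multiply the weights by an integer $Q=Q(M,k)$ so that all contributions of all constraints become integers. Then $I(F_0)$ can be viewed as an unweighted multigraph in which each edge belongs to one constraint. Let $q$ be the least prime that is at least $4M^2$ and at least the largest edge multiplicity. Number the parallel edges between any two vertices by distinct elements $j\in\mathbb F_q$.

Replace each vertex by a copy of $\mathbb F_q^2$. Replace an edge with number $j$ by the bipartite graph $H_j$ between the two copies, in which

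$$(\alpha,\beta)\sim(\alpha',\beta')\iff\beta+\beta'=\alpha\alpha'+j.$$

The graphs $H_j$ are $q$-regular and pairwise edge-disjoint, and each has $q^3$ edges. Keeping the vertices and edges that come from constraints in $F$, we obtain a simple unweighted instance $\tilde I(F)$ of polynomial size. Its cut $\tilde C$ has $Qq^3|F|$ edges.

**Lemma 4.1:** Let a vertex set have densities $\xi$ and $\xi'$ on the two sides of $H_j$. The number of edges of $H_j$ with exactly one end in this set is

$$(1\pm a/2)\,q^3\big(\xi(1-\xi')+\xi'(1-\xi)\big).$$

*Proof:* Let $A$ be the biadjacency matrix of $H_j$. Two distinct vertices on one side have one common neighbour if their first coordinates differ, and none otherwise. Thus $AA^T=q\,\mathrm{Id}+J-J'$, where $J$ is the all-ones matrix and $J'$ is block diagonal with all-ones blocks. Since $J'\succeq0$, the matrix $A$ has norm at most $\sqrt q$ on vectors orthogonal to the constants.

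Split the two indicator vectors into their constant and orthogonal parts. The constant parts give the main term. The error is at most

$$2q^{5/2}\sqrt{\xi(1-\xi)\xi'(1-\xi')}\le q^{5/2}\big(\xi(1-\xi')+\xi'(1-\xi)\big),$$

and $q^{-1/2}\le a/2$. □

Claim 4 holds for $\tilde I(F)$ as well, since we may give all copies of a vertex the same image under $\varphi$.

Conversely, suppose that $\tilde S$ improves $\tilde C$. Form a random vertex set $S$ of $I(F)$ by including each vertex independently, with probability equal to the density of $\tilde S$ among its copies. By Lemma 4.1,

$$(1+a/2)\,\mathbb E\,w(\delta(S)\cap D)>(1-a/2)\,\mathbb E\,w(\delta(S)\cap C).$$

So $w(\delta(S)\cap D)-(1-a)w(\delta(S)\cap C)$ has positive expectation, and conditional expectations produce a useful set for $I(F)$ in polynomial time.

PEELING can therefore be driven by better cuts of $\tilde I(F)$, and the proof of Proposition 3.3 applies with $\tilde I$ in place of $I$. In part 2) one deletes the non-cut edges that come from $F_0\setminus F$. This gives the following.

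**Proposition 4.2:** Under their stated assumptions, Proposition 3.3 and Theorem 3.4 remain true when the inputs are restricted to simple unweighted graphs. The oracle may still be called on arbitrary weighted instances within the radius. □

## 5 Remarks

1. The equivalence of testing and optimizing was extended to general linear $0/1$-problems by Schulz [17], with no bound on the radius. The work closest to section 2 is that of Makarychev, Makarychev and Vijayaraghavan [12] and the certified algorithms of [11]. They relate optimality of a cut to Sparsest Cut, and the scheme of either improving a solution or certifying it for perturbed weights is theirs. Their perturbations multiply each weight by a factor of up to $O(\sqrt{\log|V|}\log\log|V|)$. For inverse optimization see the survey [6], and [2] for the complexity of solving inverse integer programs exactly. We know of no earlier tight approximation bound for inverse Max-Cut.

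2. Let $w^*$ be the maximum cut weight. Applying (2) to a single cut shows that $\operatorname{dist}(I)\ge w^*-w(C)$. So an algorithm of radius $r$, run repeatedly with negative answers, approximates unweighted Max-Cut within $1/(1+r)$. The optimal hardness result of [9, 14] therefore gives $r\ge1/\alpha_{GW}-1=0.138\ldots$ under our assumptions, where $\alpha_{GW}=0.878\ldots$ is the Goemans–Williamson ratio. Because of their algorithm [4], this argument can give no more. Claim 4 gets further by combining $M$ improving moves, which a perturbation must block simultaneously.

3. Several techniques are borrowed. Projection onto a random line follows [4]. Encoding labels by coordinates and decoding them through influences follows [9]. The triangle inequality for rotated Gaussian variables, which ends the proof of Lemma 3.2, is an idea of Kindler and O'Donnell [10]. Repeated removal of small pieces is familiar from hardness proofs for Sparsest Cut [3]. A proof of the Unique Games Conjecture has been announced in [16]. We have not checked it and keep the conjecture as a hypothesis. Section 2 does not use it.

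4. If the radius is measured against $w(E)$ instead of $w(C)$, our bounds do not quite meet. The instances of section 3 have $w(E)\le\frac32w(C)$, which gives the conditional lower bound $1/6=0.166\ldots$. For an upper bound put $\beta=2\sqrt2-2$, and replace the estimates behind (4) by $\min(d,1)\le\beta\sqrt d+1-\beta$ and $\beta\sqrt d\le d+\beta^2/4$. Then every fixed radius above $1-\beta=\beta^2/4=3-2\sqrt2=0.171\ldots$ suffices. Which constant is the right one?

5. Our distance charges for changing the cut as well as for changing the graph. This fits the improvement procedure of [7], which tests the same cut throughout. Theorem 3.4 does not cover an algorithm that keeps the graph close to $G$ but tests cuts far from $C$. We do not know the threshold in that model.
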